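# Network Mixing in Spectral Norm: Adaptivity and Its Exact Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixing combines several estimates of a network's probability matrix with weights learned from held-out node pairs. Its existing guarantees concern entrywise squared error, whereas clustering, embedding and network regression depend on spectral accuracy. For spectral loss, least-squares weights can be worse than the best candidate by an arbitrarily large factor, and the loss itself cannot be estimated. We show that adaptivity is nevertheless possible. A rule based on held-out paths matches the best mixture in spectral norm, with leading constant tending to one, without structural assumptions on the network and down to bounded degrees. We also determine the exact limits of this phenomenon. As the best candidate becomes more accurate, the optimal error ratio passes through infinitely many phase transitions. We find their locations and the optimal ratio between them in closed form, both for mixtures and for arbitrary estimators, and the two answers always differ. The same path statistics give an oracle inequality for the network projection operator, even when the eigengap is below the noise level.

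## 1 Introduction

Many methods estimate the connection probabilities of a network, and the analyst rarely knows which one suits the data. Li and Le (2021) proposed fitting all of them on a random subset of node pairs and combining the fits on the remaining pairs. Their basic goal is *adaptivity*: the combination should be as accurate as the best candidate. The idea descends from aggregation in regression and density estimation (Yang, 2000; Tsybakov, 2003) and from edge cross-validation (Li, Levina and Zhu, 2020). Related work on combining network models includes Ghasemian et al. (2020) and Papamichalis and Ruane (2026).

Their guarantees are in Frobenius norm. Many uses of an estimated network need something else. Spectral clustering is analyzed through the spectral norm (Lei and Rinaldo, 2015), and regression on network-linked data needs the projection onto the leading eigenspace (Le and Li, 2022). Li and Le name this projection as a direction for further study. We therefore ask whether adaptivity is possible for spectral losses at all.

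There are two reasons for doubt. First, the spectral error of a candidate cannot be estimated. In a network of degree $d$, a hidden block structure with eigenvalue well below $\sqrt d$ is undetectable (Mossel, Neeman and Sly, 2015). Second, validation for squared error works because the unknown term $\|P\|_F^2$ cancels between candidates, and other norms have no such identity. The general substitute is minimum-distance selection, which loses a factor of 3 (Yatracos, 1985; Goldenshluger, 2009). In total variation, no estimator can reduce this factor below 2 (Bousquet, Kane and Moran, 2019). We know of no earlier result that improves on these generic factors for the spectral norm.

We show that the spectral norm has no such barrier, and we find what replaces it. Suppose that the candidates have total rank $n^{o(1)}$ and that the best one has error

$$\eta=\sqrt d\,n^{-\gamma},\qquad \frac1{2J+2}<\gamma<\frac1{2J},$$

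where $J\ge1$ is an integer and $d=o(n^{1-2\gamma})$. The smallest error that a data-driven mixture can guarantee is $(\lambda_J+o(1))\eta$, where

$$
\lambda_J=\begin{cases}\sec\dfrac{\pi}{J+2},&J\text{ even},\\[2mm] 1+2\tan^2\dfrac{\pi}{2J+4},&J\text{ odd}.\end{cases}\tag{1}
$$

The smallest error that any estimator can guarantee, given $\eta$, is $(\kappa_J+o(1))\eta$, where

$$\kappa_J=\sec\frac{\pi}{4\lceil J/2\rceil+2}.\tag{2}$$

Both ratios tend to one as $\gamma\to0$. The reason is that candidates disagree only on the span of their columns. The rest of the network affects their comparison only through paths that leave this span and return to it, and such paths can be measured up to length $J$.

Several tools are borrowed. The noiseless problem is the matrix completion problem of Parrott (1978) and Davis, Kahan and Weinberger (1982). Path counts estimate spectral quantities in Kong and Valiant (2017) and Stephan and Massoulié (2020). Pairing polynomial approximation with moment matching goes back to Lepski, Nemirovski and Spokoiny (1999). Our scan over scales follows Lepski (1990), and the lower bounds use the cavity method (Mézard and Montanari, 2009).

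Section 2 presents the methods and their properties, and Section 3 discusses what remains open. All proofs are in the appendices.

## 2 The spectral mixing method and its properties

**Notations.** We write $\|M\|$ for the spectral norm, $\|M\|_F$ for the Frobenius norm and $\operatorname{eig}_{\max}(M)$ for the largest eigenvalue. The semidefinite order is $\preceq$, and a scalar added to a matrix stands for a multiple of the identity. The matrix $M(\Omega)$ keeps the entries of $M$ indexed by $\Omega$ and is zero elsewhere. The Chebyshev polynomials are defined by $T_j(\cos u)=\cos ju$. Positive constants $C,c$ may change between lines and are absolute unless stated otherwise.

Let $A$ be a symmetric adjacency matrix with zero diagonal and independent entries above the diagonal, and let $P=\mathbb EA$. Our only assumption on $P$ is

$$\max_{i,j}P_{ij}\le d/n,\qquad 1\le d\le n.$$

Each node pair enters the hold-out set $\Omega$ independently with a fixed probability $p$. The candidates $Q_1,\dots,Q_m$ are symmetric matrices computed in any way from $\Omega$ and $A(\Omega^c)$.

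Let $V\in\mathbb R^{n\times r}$, computed from the same data, have orthonormal columns whose span contains the columns of every candidate. Here $r$ is a non-random bound on the total rank; Section 2.4 covers candidates of full rank. Let $\mathcal Q$ be any nonempty closed set of symmetric matrices of the form $VBV^T$. It can be the list of candidates, their convex hull, their non-negative cone or their linear span.

Least squares does not solve our problem, even with noiseless validation data.

**Example 1.** Let all edge probabilities equal $\rho=d/n$. Let $z_0,\dots,z_K$ be orthonormal and orthogonal to $\mathbf 1$, and let $d/n\ll\eta\ll d$. Take

$$Q_1=\rho\mathbf 1\mathbf 1^T+\eta\sum_{k=1}^Kz_kz_k^T,\qquad Q_2=\rho\mathbf 1\mathbf 1^T+\eta\sqrt K\,z_0z_0^T.$$

The two perturbations are orthogonal and have equal Frobenius norms, so the Frobenius-optimal weights tend to $(1/2,1/2)$. The resulting spectral error is about $\eta\sqrt K/2$, while that of $Q_1$ is about $\eta$.

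We use the held-out pairs differently. Let $U$ be an orthonormal basis of the orthogonal complement of $V$, and define the $r\times r$ *path matrices*

$$\Gamma_j=V^TP\,(UU^TP)^{j-1}V,\qquad j\ge1.$$

Assign each pair of $\Omega$ uniformly and independently to one of $J$ folds $\Omega_1,\dots,\Omega_J$, and put $Y_\ell=(J/p)A(\Omega_\ell)$. For $j\le J$, estimate $\Gamma_j$ by the symmetric part $\hat\Gamma_j$ of

$$V^TY_1\,UU^TY_2\cdots UU^TY_jV.\tag{3}$$

The Frobenius-optimal weights depend on $P$ only through $\Gamma_1$. The longer paths supply the missing information.

### 2.1 Mixing with scalar weights and spectral adaptivity

Write $\lambda=\lambda_J$. Let $y(x)=x/\lambda$ for even $J$ and $y(x)=(2x+1-\lambda)/(1+\lambda)$ for odd $J$. Define

$$w(x)=\frac{(\lambda^2-1)\{1-T_{J+1}(y(x))\}}{2(\lambda-x)},\qquad c_J=w(-1),\qquad g(x)=\frac{1+c_J+x-w(x)}{1-x^2}.\tag{4}$$

Lemma 2 shows that $g(x)=\sum_{i=0}^{J-2}g_ix^i$ is a polynomial. For $Q=VBV^T$ and $t>0$, let

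$$\hat\Phi_t(Q)=\max_{\sigma=\pm1}\operatorname{eig}_{\max}\Big(\sigma(\hat\Gamma_1-B)+\sum_{j=2}^J\sigma^jg_{j-2}\,t^{1-j}\hat\Gamma_j\Big)-(1+c_J)t.\tag{5}$$

A positive value is evidence that $\|Q-P\|>t$. We score each $Q$ by the largest error level that the data reject, and minimize the score:

$$\hat S(Q)=\sup\{t>0:\hat\Phi_t(Q)>0\},\qquad \hat P\in\operatorname*{argmin}_{Q\in\mathcal Q}\hat S(Q),\tag{6}$$

with $\sup\emptyset=0$. The sublevel sets of $\hat S$ are compact and convex, so a minimizer exists. The rule uses neither $d$ nor the error of the best candidate.

**Theorem 1 (Spectral mixing estimator).** Let $J\ge1$ and $r^2/n\le\beta<1$. With probability at least $1-\beta-4Je^{-n}$,

$$\|\hat P-P\|\le\lambda_J\min_{Q\in\mathcal Q}\|Q-P\|+\frac{C^J\sqrt d}{p}\left\{\Big(\frac{r^2}{\beta n}\Big)^{\frac1{2J}}+\sqrt{\frac dn}\right\}.\tag{7}$$

Since $\lambda_J=1+O(J^{-2})$, a slowly growing number of folds gives adaptivity. The next statement follows by taking $\beta=n^{-\zeta/2}$.

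**Corollary 1 (Adaptivity).** Suppose that $\max(r^2,d)\le n^{1-\zeta}$ for a fixed $\zeta>0$, and take $J=\lceil(\log n)^{1/3}\rceil$. For large $n$, with probability at least $1-2n^{-\zeta/2}$,

$$\|\hat P-P\|\le\big(1+C(\log n)^{-2/3}\big)\min_{Q\in\mathcal Q}\|Q-P\|+\sqrt d\,e^{-\sqrt{\log n}}.$$

The usual error scale for spectral estimators is $\sqrt d$ (Le, Levina and Vershynin, 2017). The remainder is smaller than this by more than any power of $\log n$.

The next theorem shows that no other way of choosing weights improves on $\lambda_J$, even with access to the whole network.

**Theorem 2 (Optimality among all mixtures).** Fix $J\ge1$ and $\zeta\in(0,1)$, and let $m=\lceil5/\zeta\rceil$. Suppose that

$$d/n=o(\eta),\qquad \eta=o\big(\sqrt d\,n^{-1/(2J+2)}\big).\tag{8}$$

There are non-random block-model candidates $Q_1,\dots,Q_m$ of rank two with the following property. For any possibly randomized weights $\hat\pi(A)\in\mathbb R^m$, some $P$ with entries at most $d/n$ satisfies $\min_i\|Q_i-P\|\le\eta$ and

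$$\mathbb P\Big(\big\|\textstyle\sum_i\hat\pi_iQ_i-P\big\|\ge(\lambda_J-\zeta)\eta\Big)\ge\frac1m-o(1).$$

This covers selection and exponential, non-negative and unconstrained weights.

**Remark 1.** The rate $\sqrt d\,n^{-1/(2J)}$ in (7) is also optimal for $J\ge2$. Suppose that a mixing rule had a leading constant below $\lambda_{J-1}$ and a remainder $R=o(\sqrt d\,n^{-1/(2J)})$ at every fixed confidence level. Choose $\eta$ with $\max(R,d/n)\ll\eta\ll\sqrt d\,n^{-1/(2J)}$. Theorem 2 with $J-1$ in place of $J$ then gives a contradiction.

### 2.2 Beyond scalar weights: The optimal estimator

For squared error, linear combinations of the candidates suffice for adaptivity. In spectral norm it is strictly better to recombine their columns with a matrix of weights.

Let $k=\lceil J/2\rceil$ and $\kappa=\kappa_J$, and define

$$f(x)=\frac{(\kappa^2-1)\{x-\kappa T_{2k+1}(x/\kappa)\}}{\kappa^2-x^2},\qquad h(x)=\frac{f(x)-x}{1-x^2}.$$

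Appendix B shows that $h(x)=\sum_ih_ix^i$ is an odd polynomial of degree at most $J-2$. Given an error level $\eta$, the *matrix mixing estimator* is

$$\tilde P=V\Big(\hat\Gamma_1-\sum_ih_i\,\eta^{-1-i}\,\hat\Gamma_{i+2}\Big)V^T.\tag{9}$$

For $J\le2$ it is $V\hat\Gamma_1V^T$. For $J=3,4$ the middle factor is $\hat\Gamma_1+\tfrac{5-\sqrt5}{2}\eta^{-2}\hat\Gamma_3$.

**Theorem 3 (Optimality among all estimators).** Fix $J\ge1$.

(a) Suppose that $\eta\le\sqrt d$, $d/\sqrt n=o(\eta)$ and $r=o\{\sqrt n(\eta/\sqrt d)^J\}$. With probability tending to one, $\min_{Q\in\mathcal Q}\|Q-P\|\le\eta$ implies

$$\|\tilde P-P\|\le(\kappa_J+o(1))\eta.$$

(b) Under (8), there are two non-random block-model candidates $Q_\pm$ of rank two with the following property. For any estimator $\check P(A)$ and any fixed $\zeta>0$, some $P$ with entries at most $d/n$ satisfies $\min_\pm\|Q_\pm-P\|\le\eta$ and

$$\mathbb P\big(\|\check P-P\|\ge(\kappa_J-\zeta)\eta\big)\ge\tfrac12-o(1).$$

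Theorems 1–3 give the phase diagram announced in Section 1. Its first steps are as follows.

| $J$ | Range of $\gamma$ | Best mixture, $\lambda_J$ | Best estimator, $\kappa_J$ |
|---|---|---|---|
| 1 | $(1/4,\,1/2)$ | $5/3$ | $2/\sqrt3$ |
| 2 | $(1/6,\,1/4)$ | $\sqrt2$ | $2/\sqrt3$ |
| 3 | $(1/8,\,1/6)$ | 1.211 | 1.051 |
| 4 | $(1/10,\,1/8)$ | 1.155 | 1.051 |
| 5 | $(1/12,\,1/10)$ | 1.104 | 1.026 |
| large | $\gamma\to0$ | $\approx1+2\pi^2\gamma^2$ | $\approx1+\pi^2\gamma^2/2$ |

The hardest networks are block models whose hidden communities form a chain. The candidates see only one end of the chain. The correct weight depends on the other end, which paths of length at most $J$ do not reveal.

### 2.3 Mixing for the projection operator

Let $\Pi$ project onto the eigenvectors of $P$ with eigenvalues above $\theta$, and let $K\le r$ be its rank. Assume that $P$ has no eigenvalue in $(\theta-\Delta,\theta+\Delta)$, where $0<\Delta\le\theta$. For a $K$-dimensional subspace $\mathcal S$, let $\angle_1(\mathcal S)\le\dots\le\angle_K(\mathcal S)$ be its principal angles with the range of $\Pi$.

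If a candidate has spectral error $\eta$, the Davis–Kahan theorem bounds its squared sines by $C\eta^2/\Delta^2$. This does not say which candidate has the best eigenspace. The path matrices do.

Given $\theta$, $K$, $\eta$ and $J\ge9$, expand

$$\frac{1-T_{J-1}(x/\eta)/T_{J-1}(z/\eta)}{z-x}=\sum_{i=0}^{J-2}e_i(z)x^i,\qquad\text{and put}\quad \hat\Sigma(z)=\sum_ie_i(z)\hat\Gamma_{i+2}.\tag{10}$$

Set $y_0=4\eta(\log J)/J$ if $\theta<2\eta$, and $y_0=0$ otherwise. With $z=\theta+\mathrm iy$, define

$$\hat M=\frac12-\frac1\pi\int_{y_0}^\infty\operatorname{Re}\big(z-\hat\Gamma_1-\hat\Sigma(z)\big)^{-1}dy,$$

and take $\hat M=0$ if the integral is undefined. Let $\hat{\mathcal S}$ be the image under $V$ of the leading $K$-dimensional eigenspace of $\hat M$.

**Theorem 4 (Eigenspace mixing).** Let $\eta\ge\sqrt d$ and $0<\beta<1$. The following holds with probability at least $1-\beta-4Je^{-n}$. If $\min_{Q\in\mathcal Q}\|Q-P\|\le\eta$, then for every $K$-dimensional subspace $\mathcal S$ of the span of $V$ and every $i\le K$,

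$$\sin^2\angle_i(\hat{\mathcal S})\le\sin^2\angle_i(\mathcal S)+\frac{C\log J}{J}\cdot\frac{\eta^2}{\Delta^2}+\Big(\frac{CJ}{p}\Big)^J\frac{\sqrt d}{\Delta}\Big(\frac r{\sqrt{\beta n}}+\sqrt{\frac dn}\Big).$$

One subspace thus competes with every candidate eigenspace in all principal angles at once. In the setting of Corollary 1 with $\eta\asymp\sqrt d$, the excess tends to zero even for $\Delta=\sqrt d/(\log n)^{1/7}$. The Davis–Kahan bound is vacuous at such a gap.

### 2.4 Candidates of full rank and computation

The candidates recommended by Li and Le are block models with a bounded number of blocks and a singular value estimate of rank $n^{1/3}$. Hence $r=O(n^{1/3})$, and the rank condition of Corollary 1 holds.

Sparse networks need no rank condition. A candidate with entries in $[0,d/n]$ has Frobenius norm at most $d$. Keeping its $\ell$ largest singular components therefore changes it by at most $d/\sqrt\ell$ in spectral norm. Computing convex weights from these truncations and applying them to the original candidates adds at most $3d/\sqrt\ell$ to (7). With $\ell=\lceil n^{1/4}\rceil$, Corollary 1 extends to the convex hull of arbitrary such candidates whenever $m,d\le n^{1/8}$.

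All path matrices are obtained from $J$ products of a sparse matrix with an $n\times r$ matrix, together with $O(Jnr^2)$ further operations. Every later step involves only $r\times r$ matrices. For convex $\mathcal Q$, problem (6) is quasi-convex.

## 3 Discussion

Held-out edges can be used to compete in a spectral loss that they cannot estimate. The length of the paths that can be measured determines exactly how well this can be done, both for mixtures and for unrestricted estimators.

Some questions remain. Rule (6) does not need $\eta$, but estimator (9) needs it when $J\ge3$, and we do not know whether $\kappa_J$ is attainable without it. We have not treated the transition points themselves, or errors below $d/\sqrt n$, where the hold-out mask contributes comparable noise. We do not claim that the dependence on $r$ or the remainder in Theorem 4 is optimal. Finite-sample performance also remains to be studied.

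## Appendix A. Path matrices

In the basis $(V,U)$, the residual of $Q=VBV^T$ is

$$X=P-Q=\begin{pmatrix}\alpha&b^T\\ b&D\end{pmatrix},\qquad\alpha=\Gamma_1-B,\quad b=U^TPV,\quad D=U^TPU.$$

Thus $\Gamma_j=b^TD^{j-2}b$ for $j\ge2$. Put $a=\|U^TP\|=\|(b\ \ D)\|$. Then $a\le\|P-Q\|$ for every such $Q$. Define also

$$s=\frac{J\sqrt d}{p},\qquad\nu=Cs\sqrt{\frac dn},\qquad\delta=\frac r{\sqrt{\beta n}},\qquad\xi(t)=\sum_{j=1}^Jt^{1-j}\|\hat\Gamma_j-\Gamma_j\|.$$

**Lemma 1.** With probability at least $1-\beta-4Je^{-n}$, for all $j\le J$,

$$\|\hat\Gamma_j-\Gamma_j\|\le j\nu(a+\nu)^{j-1}+2J\delta s(a+\nu+s)^{j-1}.\tag{11}$$

On this event, for all $t\ge\max(a,\nu)$,

$$\xi(t)\le C^J\{\nu+\delta s+\delta s(s/t)^{J-1}\}.\tag{12}$$

*Proof.* A symmetric matrix with independent centered entries bounded by $L$ has norm at most $CL\sqrt n$ with probability at least $1-4e^{-n}$ (Vershynin, 2018, Corollary 4.4.8). Hence, outside an event of probability $4Je^{-n}$, the matrices $P_\ell=(J/p)P(\Omega_\ell)$ all satisfy $\|P_\ell-P\|\le\nu$.

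Condition on such folds and on the training data. The matrices $E_\ell=Y_\ell-P_\ell$ are then independent and centered. Their entries above the diagonal are independent with variance at most $s^2/n$. For unit vectors $u,v$,

$$\mathbb E(u^TE_\ell v)^2\le2s^2/n,\qquad\mathbb E\|E_\ell v\|^2\le s^2.\tag{13}$$

For $j\ge2$, write (3) as $Z_1\cdots Z_j$, where $Z_1=V^TY_1U$, $Z_j=U^TY_jV$, and $Z_\ell=U^TY_\ell U$ otherwise. Each mean $\bar Z_\ell$ is within $\nu$ of the corresponding factor $b^T$, $D$ or $b$, and these factors have norm at most $a$. Therefore

$$\|\bar Z_1\cdots\bar Z_j-\Gamma_j\|\le j\nu(a+\nu)^{j-1}.$$

Next,

$$Z_1\cdots Z_j-\bar Z_1\cdots\bar Z_j=\sum_{\ell=1}^j\bar Z_1\cdots\bar Z_{\ell-1}(Z_\ell-\bar Z_\ell)Z_{\ell+1}\cdots Z_j.$$

The summands are uncorrelated. By (13), each entry of the sum has variance at most $2js^2\{(a+\nu)^2+s^2\}^{j-1}/n$. The same bias and variance bounds hold for $j=1$.

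Markov's inequality for the squared Frobenius norm shows that (11) fails for a given $j$ with probability at most $j\beta/(2J^2)$. Symmetrizing does not increase the error. A union bound proves (11), and summation gives (12). ∎

We also use a standard fact. A polynomial of degree at most $J$ that is bounded by one on $[-1,1]$ has coefficients at most $C^J$ in absolute value. This follows from its Chebyshev expansion.

## Appendix B. Scalar and matrix mixing

**Lemma 2.** The function $w$ in (4) is a polynomial of degree $J$, and

$$0\le w(x)\le\frac{\lambda^2-1}{\lambda-x}\ \text{ on }[-1,1],\qquad w(1)-w(-1)=2.$$

Consequently $0\le c_J\le\lambda-1$, and $g$ is a polynomial of degree at most $J-2$ with coefficients bounded by $C^J$. For $J=1$ we have $g=0$.

*Proof.* Since $y(\lambda)=1$, the numerator of $w$ vanishes at $\lambda$. Since $y$ maps $[-1,1]$ into itself, the two inequalities follow from $|T_{J+1}|\le1$.

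Let $\phi=\pi/(J+2)$. For both parities, $y(1)=\cos\phi$ and $T_{J+1}(\cos\phi)=-\cos\phi$. For even $J$ this gives $w(\pm1)=(\lambda\pm1)^2/(2\lambda)$. For odd $J$ we have $y(-1)=-1$, so $w(-1)=0$, while $w(1)=(\lambda+1)\cos^2(\phi/2)=2$. In both cases the difference is 2.

The numerator of $g$ therefore vanishes at $\pm1$. It is bounded by an absolute constant on $[-1,1]$. The coefficients of $g$ are partial sums of its coefficients, so they are bounded by $C^J$. ∎

Both upper bounds rest on one factorization. Suppose that $a<1$. Then $\|D\|<1$ and $bb^T+D^2\preceq I$, so $F=(I-D^2)^{-1/2}b$ satisfies $\|F\|\le1$. For $u\ge1$,

$$b^T(u-D)^{-1}b=F^T\{u+D-(u^2-1)(u-D)^{-1}\}F.\tag{14}$$

By the Schur complement criterion,

$$X\preceq uI\iff\alpha+b^T(u-D)^{-1}b\preceq uI.\tag{15}$$

Let $\Phi_t$ denote (5) with $\Gamma_j$ in place of $\hat\Gamma_j$.

**Lemma 3.** Let $Q=VBV^T$ and $t>0$.

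(i) If $\|P-Q\|\le t$, then $\Phi_t(Q)\le\|P-Q\|-t$.

(ii) If $a\le t$, then $\|P-Q\|\le\lambda t+\max\{\Phi_t(Q),0\}$.

*Proof.* By continuity in $t$ and homogeneity, assume that $t=1$ and that the hypotheses are strict. The matrix in (5) for $\sigma=1$ is then

$$L=\alpha+b^Tg(D)b=\alpha+F^T\{1+c_J+D-w(D)\}F.$$

The matrix for $\sigma=-1$ is the same expression computed from $-X$. It suffices to treat $\sigma=1$.

(i) Let $\epsilon=1-\|X\|$. Then $X+\epsilon VV^T\preceq I$. By (14) and (15) with $u=1$,

$$\alpha+F^T(1+D)F\preceq(1-\epsilon)I.$$

Since $w\ge0$ and $F^TF\preceq I$, we get $L\preceq(1+c_J-\epsilon)I$.

(ii) Let $\epsilon=\max\{\Phi_1(Q),0\}$. By (14) and Lemma 2,

$$\alpha+b^T(\lambda-D)^{-1}b\preceq\alpha+F^T\{\lambda+D-w(D)\}F=L+(\lambda-1-c_J)F^TF\preceq(\lambda+\epsilon)I.$$

Now (15) gives $X-\epsilon VV^T\preceq\lambda I$. ∎

*Proof of Theorem 1.* Work on the event of Lemma 1, and note that $\delta\le1$. Let $Q^*$ attain $a^*=\min_{\mathcal Q}\|Q-P\|$, so that $a^*\ge a$. Uniformly in $Q$,

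$$|\hat\Phi_t(Q)-\Phi_t(Q)|\le C^J\xi(t).$$

Put $\tau=C_1^J(\nu+s\delta^{1/J})$ and $t^*=a^*+\tau$, where $C_1$ is a large constant. For $t\ge t^*$ we have $t\ge s\delta^{1/J}$, and hence $\delta s(s/t)^{J-1}\le s\delta^{1/J}$. By (12),

$$|\hat\Phi_t(Q)-\Phi_t(Q)|\le\tau\qquad\text{for all }Q\text{ and all }t\ge t^*.$$

Lemma 3(i) gives $\hat\Phi_t(Q^*)\le a^*-t+\tau\le0$ for $t\ge t^*$. Thus $\hat S(\hat P)\le\hat S(Q^*)\le t^*$. By continuity $\hat\Phi_{t^*}(\hat P)\le0$, and so $\Phi_{t^*}(\hat P)\le\tau$. Lemma 3(ii) yields

$$\|\hat P-P\|\le\lambda t^*+\tau\le\lambda a^*+3\tau,$$

which is (7). ∎

*Proof of Theorem 3(a).* The numerator of $f$ is odd and vanishes at $\pm\kappa$. Hence $f$ is an odd polynomial of degree $2k-1\le J$. Since $T_{2k+1}(1/\kappa)=\cos(\pi/2)=0$, we have $f(\pm1)=\pm1$, and $h$ is an odd polynomial. From $T_{2k+1}\ge-1$,

$$f(x)\le\frac{\kappa^2-1}{\kappa-x}\qquad\text{on }[-1,1].$$

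First consider (9) with the exact matrices $\Gamma_j$. By scaling and continuity, take $\eta=1>a$. The residual has corner $\alpha=b^Th(D)b=F^T\{f(D)-D\}F$. By (14),

$$\alpha+b^T(\kappa-D)^{-1}b=F^T\{\kappa+f(D)-(\kappa^2-1)(\kappa-D)^{-1}\}F\preceq\kappa I.$$

Hence $X\preceq\kappa I$. Because $h$ is odd, the same argument applies to $-X$. On the original scale, $\|X\|\le\kappa\eta$.

Using $\hat\Gamma_j$ changes the estimator by $O(\xi(\eta))$. Let $\beta\to0$ slowly enough that $\delta(s/\eta)^J\to0$. Since $\nu=o(\eta)$ and $s\ge\eta$, inequality (12) gives $\xi(\eta)=o(\eta)$. ∎

## Appendix C. Lower bounds

In this appendix constants may depend on $J$ and $m$. Put

$$\rho=\frac d{2n},\qquad\varepsilon=\frac\eta{\sqrt d},\qquad k=\lceil J/2\rceil.$$

By (8), $n\varepsilon^{2J+2}\to0$.

A *chain* consists of disjoint node groups $G_0,\dots,G_k$ of a common even size $N\asymp n$. Each of its nodes has a sign $x_i$. The signs on $G_0$ are fixed and sum to zero. All other signs are independent and uniform. Let $z_a$ equal $x/\sqrt N$ on $G_a$ and zero elsewhere. Then $Z=(z_0,\dots,z_k)$ has orthonormal columns.

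Let $H$ be a symmetric tridiagonal matrix, indexed by $0,\dots,k$, with entries at most $2\eta$ in absolute value. We generate a network from

$$\rho\mathbf 1\mathbf 1^T+ZHZ^T$$

with the diagonal removed. For large $n$, all entries lie in $[0,d/n]$. Removing the diagonal changes the matrix by at most $d/n=o(\eta)$ in norm. We suppress this correction; running each construction with $\eta-d/n$ in place of $\eta$ makes the oracle bound exact.

Write $\mathbb P_H$ for the law of $A$, averaged over the signs. Let $H^\circ$ be $H$ with all entries $H_{ab}$ having $a+b\ge J$ set to zero.

**Lemma 4.** The total variation distance between $\mathbb P_H$ and $\mathbb P_{H^\circ}$ tends to zero.

*Proof.* For $i\in G_a$ and $j\in G_b$, the likelihood ratio of $A_{ij}$ against $\mathrm{Bernoulli}(\rho)$ is $1+\omega_{ij}x_ix_jW_{ij}$, where

$$W_{ij}=\frac{A_{ij}-\rho}{\sqrt{\rho(1-\rho)}},\qquad\omega_{ij}=\frac{H_{ab}}{N\sqrt{\rho(1-\rho)}}.$$

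Set $\omega_{ij}=0$ for all other pairs. Since $d\ge1$,

$$\omega_{ij}^2\le C\varepsilon^2/N,\qquad|\omega_{ij}W_{ij}|\le C\varepsilon.\tag{16}$$

*Step 1: posterior overlaps.* Under $\mathbb P_H$, let $c_{ij}=\mathbb E\{\mathbb E(x_ix_j\mid A)^2\}$. Conditioning on fewer edges can only decrease this quantity. Draw $x,x'$ independently from the posterior, and put $q_a=N^{-1}\sum_{i\in G_a}x_ix_i'$ and $v_a=(\mathbb Eq_a^2)^{1/2}$. Then

$$N^{-2}\sum_{i\in G_a,\,j\in G_b}c_{ij}=\mathbb Eq_aq_b\le v_av_b.\tag{17}$$

We claim that

$$v_a\le C(\varepsilon^{2a}+N^{-1/2}).\tag{18}$$

*Step 2: removing two nodes.* Fix $a\ge1$ and distinct $i,j\in G_a$. Let $A^-$ be the graph without these nodes, and let $\langle\cdot\rangle$ denote the posterior average given $A^-$. Under this posterior, $x_i$ and $x_j$ are uniform and independent of everything else.

Let $\mathbb Q$ give $A^-$ its true law and make the pairs meeting $\{i,j\}$ independent $\mathrm{Bernoulli}(\rho)$. Let $\Lambda(x)$ be the product of the likelihood ratios of these pairs. Then $d\mathbb P_H/d\mathbb Q=\langle\Lambda\rangle$. Since $|\langle x_ix_j\Lambda\rangle|\le\langle\Lambda\rangle$,

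$$c_{ij}=\mathbb E_{\mathbb Q}\frac{\langle x_ix_j\Lambda\rangle^2}{\langle\Lambda\rangle}\le2\,\mathbb E_{\mathbb Q}\langle x_ix_j\Lambda\rangle^2+\mathbb Q(\langle\Lambda\rangle<1/2).\tag{19}$$

For the last term, take $M=c/\varepsilon$. If $|u|\le1/(2M)$, then $(1+u)^{-M}\le1-Mu+CM^2u^2$. By (16), $\mathbb E_{\mathbb Q}\Lambda(x)^{-M}\le C$ for every $x$. Jensen's and Markov's inequalities give

$$\mathbb Q(\langle\Lambda\rangle<1/2)\le C2^{-M}\le C/N,$$

because $1/\varepsilon$ grows at least polynomially in $n$.

For the first term, take two independent draws $x,x'$ from $\langle\cdot\rangle$ and put $\tau_l=x_lx_l'$. Integrating out the pairs meeting $\{i,j\}$ gives

$$\mathbb E_{\mathbb Q}\langle x_ix_j\Lambda\rangle^2=\mathbb E\Big\langle\tau_i\tau_j(1+\omega_{ij}^2\tau_i\tau_j)\prod_{l\ne i,j}(1+\omega_{il}^2\tau_i\tau_l)(1+\omega_{jl}^2\tau_j\tau_l)\Big\rangle.$$

Here $\omega_{il}=\omega_{jl}$. Let $u=\sum_{l\ne i,j}\tau_l\operatorname{artanh}(\omega_{il}^2)$, so that $|u|\le C\varepsilon^2$. The product over $l$ equals $e^{(\tau_i+\tau_j)u}\prod_l(1-\omega_{il}^4)$. Averaging over $\tau_i,\tau_j$ therefore bounds the display by

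$$\mathbb E\langle\sinh^2u+\omega_{ij}^2\cosh^2u\rangle\le C\,\mathbb E\langle u^2\rangle+C/N.$$

The coefficients in $u$ are constant on each group and vanish unless $l\in G_b$ with $|b-a|\le1$. By Step 1, the sum of $\tau_l$ over $G_b\setminus\{i,j\}$ has second moment at most $N^2v_b^2$. Hence $\mathbb E\langle u^2\rangle\le C\varepsilon^4\sum_{|b-a|\le1}v_b^2$.

Insert these bounds in (19) and average over $i,j\in G_a$. The diagonal terms contribute $1/N$, so

$$v_a^2\le C/N+C\varepsilon^4\sum_{|b-a|\le1}v_b^2,\qquad a\ge1.$$

Thus $\bar v_a=\max_{b\ge a}v_b$ satisfies $\bar v_a^2\le C/N+C\varepsilon^4\bar v_{a-1}^2$, with $\bar v_0=1$. Induction proves (18).

*Step 3: relative entropy.* First reveal all pairs on which $H$ and $H^\circ$ agree. Their joint law is the same in both models. Reveal the remaining pairs one at a time. Under $\mathbb P_{H^\circ}$, each is $\mathrm{Bernoulli}(\rho)$ independently of the past.

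Bounding relative entropy by chi-squared divergence, the pair $(i,j)$ contributes at most

$$\omega_{ij}^2\,\mathbb E\{\mathbb E(x_ix_j\mid\text{past})^2\}\le\omega_{ij}^2c_{ij}.$$

The groups involved satisfy $a+b\ge J$ and $|a-b|\le1$, so $\min(a,b)\ge(J-1)/2$. By (16)–(18),

$$\mathrm{KL}(\mathbb P_H\,\|\,\mathbb P_{H^\circ})\le C\big(N\varepsilon^{2J+2}+\sqrt N\varepsilon^{J+1}+\varepsilon^2\big)\to0.$$

Pinsker's inequality completes the proof. ∎

Below, $e_0$ denotes the first coordinate vector of $\mathbb R^{k+1}$.

**Lemma 5.** There are matrices $H,H'$ as above and $\mu\in(0,2\eta]$ such that

$$H^\circ=(H')^\circ,\qquad\|H\|\le\eta,\qquad\|H'-\mu e_0e_0^T\|\le\eta,\qquad\operatorname{eig}_{\max}(H')=\lambda_J\eta.$$

*Proof.* Put $\phi=\pi/(J+2)$ and $\lambda=\lambda_J$.

*Even $J=2k$.* Let $L_\pm$ be the adjacency matrix of the path $0,\dots,k$, with diagonal entry $1$ at site $0$ and $\pm1$ at site $k$. The constant vector shows that $\operatorname{eig}_{\max}(L_+)=2$.

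The vectors $(\cos((a+\tfrac12)u))_a$ with $u=\phi,3\phi,\dots,(2k+1)\phi$ are eigenvectors of $L_-$ with eigenvalues $2\cos u$. Hence $\|L_-\|=2\cos\phi$. The matrix $L_+-2e_0e_0^T$ is the mirror image of $L_-$. Take $H=\lambda\eta L_-/2$, $H'=\lambda\eta L_+/2$ and $\mu=\lambda\eta$.

*Odd $J=2k-1$.* Let $L$ be the adjacency matrix of the same path, with weight $\sqrt2$ on the last edge and diagonal entry $1$ at site $0$. Take

$$H'=\eta\Big(\frac{\lambda-1}2I+\frac{\lambda+1}4L\Big),\qquad H=(H')^\circ,\qquad\mu=\frac{\lambda+1}2\eta.$$

The positive vector $(1,\dots,1,2^{-1/2})$ shows that $\operatorname{eig}_{\max}(L)=2$. Hence $\operatorname{eig}_{\max}(H')=\lambda\eta$.

The leading $k\times k$ block of $L$ has eigenvectors $(\cos((a+\tfrac12)u))_a$ for $u=\phi,3\phi,\dots,(2k-1)\phi$. The matrix $L-2e_0e_0^T$ has eigenvectors $(\sin((a+\tfrac12)u))_a$, with the last coordinate divided by $\sqrt2$, for $u=\phi,3\phi,\dots,(2k+1)\phi$. In both cases the eigenvalues are $2\cos u\in[-2,2\cos\phi]$. The map $x\mapsto(\lambda-1)/2+(\lambda+1)x/4$ sends this interval onto $[-1,1]$. This proves both norm bounds. ∎

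*Proof of Theorem 2.* Place $m$ independent chains $Z_1,\dots,Z_m$ on disjoint nodes, leaving at least $n/2$ nodes unused. Let $z_0^{(i)}$ be the fixed first column of $Z_i$. With the matrices of Lemma 5, define

$$Q_i=\rho\mathbf 1\mathbf 1^T+\mu z_0^{(i)}z_0^{(i)T},\qquad P^{(i)}=\rho\mathbf 1\mathbf 1^T+Z_iH'Z_i^T+\sum_{l\ne i}Z_lHZ_l^T.$$

For every choice of signs, $\|P^{(i)}-Q_i\|\le\eta$.

By Lemma 4, the law of $A$ in each model $i$ is within $o(1)$ of the law in which all chains use $H$. Under that law, some index $i$ carries the smallest weight with probability at least $1/m$. In model $i$, we therefore have $\hat\pi_i\le m^{-1}\sum_l\hat\pi_l$ with probability at least $1/m-o(1)$.

Work on this event, and put $R=P^{(i)}-\sum_l\hat\pi_lQ_l$. We may assume $\|R\|\le2\eta$, since otherwise the conclusion holds. Testing $R$ against the indicator of the unused nodes gives

$$\Big|1-\sum_l\hat\pi_l\Big|\le C\eta/d=o(1).$$

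In particular, $\hat\pi_i\le2/m$.

Let $\psi$ be a unit top eigenvector of $H'$, and put $v=Z_i\psi$. Since $z_0^{(i)}\perp\mathbf 1$, we have $\mathbb E(\mathbf 1^Tv)^2\le1$. Outside a further event of probability $o(1)$,

$$v^TRv=\lambda_J\eta-\hat\pi_i\mu\psi_0^2+\Big(1-\sum_l\hat\pi_l\Big)\rho(\mathbf 1^Tv)^2\ge\Big(\lambda_J-\frac4m-o(1)\Big)\eta.$$

This exceeds $(\lambda_J-\zeta)\eta$ for large $n$. The probability bound holds on average over the signs, and hence for some fixed choice of them. ∎

*Proof of Theorem 3(b).* Put $\phi=\pi/(4k+2)$ and $\kappa=\sec\phi$. For $\sigma=\pm1$, let $L_\sigma$ be the adjacency matrix of the path $0,\dots,k$, with weight $\sqrt2$ on the first edge and diagonal entry $\sigma$ at site $k$. With $O=\operatorname{diag}((-1)^a)$, we have $L_-=-OL_+O$. Use one chain, and take

$$H_\sigma=\tfrac12\kappa\eta L_\sigma,\qquad Q_\sigma=\rho\mathbf 1\mathbf 1^T+\sigma\eta\tan\phi\;z_0z_0^T.$$

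*The oracle error.* Let $L'=L_+-2\sin\phi\,e_0e_0^T$. Consider the positive vectors

$$\big(\cos((k+\tfrac12-a)\phi)\big)_a,\qquad\big(\sin((k+\tfrac12-a)\phi)\big)_a,$$

each with coordinate $0$ divided by $\sqrt2$. Since $(k+\frac12)\phi=\pi/4$, they are eigenvectors of $L'$ and $-OL'O$, respectively, both with eigenvalue $2\cos\phi$. These matrices have non-negative off-diagonal entries, so by the Perron–Frobenius theorem this is the top eigenvalue of each. Hence $\|L'\|=2\cos\phi$. It follows that $Q_\sigma$ has error $\eta$ in model $\sigma$.

*A test vector.* Let $\psi\propto(2^{-1/2},1,\dots,1)$ be the unit eigenvector of $L_+$ with eigenvalue 2. Put $v_\sigma=\sum_a\sigma^a\psi_az_a$, so that $v_\sigma^TZH_\sigma Z^Tv_\sigma=\sigma\kappa\eta$. For a fixed matrix $M$, the mean of $v_\sigma^TMv_\sigma$ over the signs is

$$\ell(M)=\psi_0^2z_0^TMz_0+\frac1N\sum_{a\ge1}\psi_a^2\sum_{i\in G_a}M_{ii}.$$

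It does not depend on $\sigma$. For independent signs, the Hanson–Wright inequality states that

$$\mathbb P(|x^TSx-\operatorname{tr}S|>u)\le2\exp\{-c\min(u^2/\|S\|_F^2,\,u/\|S\|)\}$$

(Vershynin, 2018, Theorem 6.2.1). Apply it to the quadratic part of $v_\sigma^TMv_\sigma$, and Hoeffding's inequality to the linear part. For fixed $u\in(0,1)$,

$$\mathbb P\big(|v_\sigma^TMv_\sigma-\ell(M)|>u\|M\|\big)\le4e^{-cu^2N}.\tag{20}$$

*Arbitrary estimators.* Now take $M=\check P(A)-\rho\mathbf 1\mathbf 1^T$. By (16), the mutual information between the signs and the data satisfies

$$I(x;A)\le\sum_{i<j}\omega_{ij}^2\le C\varepsilon^2N.$$

By data processing for relative entropy, an event of probability $q$ under the product of the marginals has probability at most $(I(x;A)+\log2)/\log(1/q)$ under the joint law. The event in (20) therefore still has probability $o(1)$ for this data-dependent $M$. Outside it,

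$$\|\check P-P\|\ge\sigma v_\sigma^T(P-\check P)v_\sigma\ge\kappa\eta-\sigma\ell(M)-u(\|\check P-P\|+2\eta).$$

Lemma 4, with $2k\ge J$ in place of $J$, shows that the two laws of $A$ are within $o(1)$. For one value of $\sigma$, we thus have $\sigma\ell(M)\le0$ with probability at least $1/2-o(1)$ in model $\sigma$. Choose $u$ small in terms of $\zeta$, and fix the signs as in the previous proof. ∎

## Appendix D. Eigenspace mixing

*Proof of Theorem 4.* Work on the event of Lemma 1, and assume $a\le\eta$. Since $\eta\ge\sqrt d$, we have $a+\nu+s\le CJ\eta/p$. By (11),

$$\xi(\eta)\le(CJ/p)^J\sqrt d\,\big(\delta+\sqrt{d/n}\big).\tag{21}$$

For $z=\theta+\mathrm iy$ with $y>0$, block inversion gives

$$R(z):=V^T(z-P)^{-1}V=(z-\Gamma_1-\Sigma(z))^{-1},\qquad\Sigma(z)=b^T(z-D)^{-1}b.$$

The gap implies $\|R(z)\|^2\le1/(\Delta^2+y^2)$. By the spectral theorem,

$$M:=V^T\Pi V=\frac12-\frac1\pi\int_0^\infty\operatorname{Re}R(z)\,dy.$$

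The part of this expression with $y<y_0$ has norm at most $y_0/\Delta$. If $y_0>0$, then $\Delta\le\theta<2\eta$. In every case, therefore, $y_0/\Delta\le8(\eta/\Delta)^2(\log J)/J$.

Now let $y\ge y_0$. For $|x|\le\eta$, the polynomial in (10) differs from $1/(z-x)$ by at most $1/(|z-x|\,|T_{J-1}(z/\eta)|)$. There are two cases.

- If $\theta<2\eta$, then $|z-x|\ge y_0$ and $|T_{J-1}(z/\eta)|\ge\sinh\{(J-1)\operatorname{arsinh}(y_0/\eta)\}\ge J^2$.
- If $\theta\ge2\eta$, then $|z-x|\ge\theta/2\ge\max(\eta,\Delta/2)$ and $|T_{J-1}(z/\eta)|\ge2^{J-2}$.

In both cases the approximation error is at most $C/(\Delta J)$. The polynomial is also bounded by $CJ/\eta$ on $[-\eta,\eta]$, so $|e_i(z)|\le C^J\eta^{-1-i}$. Since $\|b\|\le\eta$ and $\|D\|\le\eta$,

$$\|\hat\Gamma_1+\hat\Sigma(z)-\Gamma_1-\Sigma(z)\|\le\epsilon:=\frac{C\eta^2}{\Delta J}+C^J\xi(\eta).$$

If $\epsilon>\Delta/2$, the theorem holds trivially after enlarging its constants. Otherwise the inverse in the definition of $\hat M$ exists and differs from $R(z)$ by at most $2\epsilon/(\Delta^2+y^2)$. Integrating gives

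$$\|\hat M-M\|\le(y_0+\epsilon)/\Delta.\tag{22}$$

Let $VO$ and $V\hat O$ be orthonormal bases of $\mathcal S$ and $\hat{\mathcal S}$. The squared cosines of their principal angles are the eigenvalues of $O^TMO$ and $\hat O^TM\hat O$. Write $\operatorname{eig}_i$ for the $i$th largest eigenvalue. Weyl's inequality and Cauchy interlacing give

$$\operatorname{eig}_i(\hat O^TM\hat O)\ge\operatorname{eig}_i(M)-2\|\hat M-M\|\ge\operatorname{eig}_i(O^TMO)-2\|\hat M-M\|.$$

Combining this with (21) and (22) proves the theorem. ∎
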